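\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\uu}{\mathrm u}
\newcommand{\cc}{\mathrm c}
\newcommand{\bb}{\mathrm b}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hG}{\widehat G}
\newcommand{\hJ}{\widehat J}
\newcommand{\hb}{\widehat b}
\newcommand{\hv}{\widehat v}
\newcommand{\tO}{\widetilde O}

\title{Natural Experiments in Repeated First-Price Auctions:\\ Minimax Regret and Adaptation to Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

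\begin{document}
\maketitle

\begin{abstract}
A bidder in repeated first-price auctions can learn the causal value of an ad from the randomness of the highest other bid (HOB). Existing algorithms do so with regret $\tO(\sqrt{dT})$ for a $d$-dimensional linear treatment effect, provided that the HOB is unrelated to the baseline outcome. We determine what this unconfoundedness assumption is worth, and what it costs not to know whether it holds. First, for every HOB distribution we give explicit formulas for the minimax regret with and without the assumption, up to logarithmic factors. In regular markets with overlap and revealed HOBs, the two rates are $d$ and $d^{2/3}T^{1/3}$. Second, for regular markets, with or without overlap, we find the Pareto frontier between the two regrets: a guarantee of $R$ under arbitrary confounding costs an additional $\widetilde\Theta(dT/R^2)$ when there is none. At the optimal $R$, this is less than the cost of learning the HOB distribution. Hence a bidder who does not know that distribution can attain both optimal rates with one algorithm, and loses nothing by dropping the assumption. This relies on the HOB being revealed. Under binary feedback the additional cost rises to $\widetilde\Omega(\sqrt d\,T/R)$, which is tight under overlap.
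\end{abstract}

\section{Introduction}

Most display ads are now sold through first-price auctions (FPAs). What an advertiser buys in such an auction is a treatment effect: the outcome if the ad is shown, minus the outcome if it is not. Wen, Han and Zhou \cite{WHZ25} formulated the task of learning this effect while bidding, and called it joint value estimation and bidding (JVEB). They observed that the market runs an experiment on the bidder's behalf. Since the highest other bid (HOB) is random, the same bid sometimes wins and sometimes loses, and comparing the two cases reveals the effect. With a $d$-dimensional linear effect and revealed i.i.d.\ HOBs, they obtain regret $\tO(\sqrt{dT})$ over $T$ auctions, with no randomized bids and no overlap condition.

This natural experiment is valid only if the competing bids say nothing about the baseline outcome. Suppose the HOB $M$ is uniform on $[0,1]$ and both potential outcomes equal $1-M$. The ad has no effect, yet at every bid in $(0,1)$ the won auctions outperform the lost ones by $1/2$ on average. Field studies find large selection biases in observational estimates of ad effects \cite{GZBC19}. The bidder therefore faces two questions.
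\begin{itemize}
\item What is the natural experiment worth, compared with randomizing her own bids? The worst-case rate cannot answer this, because it turns out to be $\sqrt{dT}$ either way.
\item Can she use the natural experiment without assuming that it is valid? Checking it requires randomized bids, and their cost might cancel the benefit.
\end{itemize}
We answer both questions. Our contributions are as follows.
\begin{itemize}
\item \textbf{Minimax regret for every HOB distribution.} We characterize the regret with and without unconfoundedness by two explicit functionals of the HOB distribution (Theorem~\ref{thm:all}). No density, smoothness or overlap is assumed. The assumption can reduce the regret from polynomial to polylogarithmic in $T$. It can also be worthless, for instance when the HOB is uniform and values may be near zero. So overlap is unnecessary for $\sqrt{dT}$ regret, but it governs how much the natural experiment helps.
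\item \textbf{The Pareto frontier.} In regular markets, a regret guarantee of $R$ under confounding costs an additional $\widetilde\Theta(dT/R^2)$ on unconfounded instances (Theorem~\ref{thm:front}). When the HOB distribution is unknown, this cost is of no higher order than that of learning it, and one algorithm is optimal in both cases (Corollary~\ref{cor:free}).
\item \textbf{The role of HOB feedback.} Under overlap, a bidder who sees the HOB can combine polylogarithmic regret on unconfounded instances with $\sqrt T$ regret on all instances, for fixed $d$. If she sees only wins and losses, the first guarantee forces nearly linear regret under confounding (Theorem~\ref{thm:bin}).
\item \textbf{Algorithmic ideas.} The bidder draws a value uniformly from a confidence interval and best-responds to it. One second difference then bounds her regret from above and her information from below. To adapt, she relies on her own randomization until overlap is certified, switches to the natural experiment, and audits it by jittering her bids. The audit needs only the size of her error and not its direction, which saves a factor $\sqrt d$ in jitter and a factor $d$ in cost.
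\end{itemize}

\subsection{Related Work}

\paragraph{Bidding for a treatment effect.} The causal view of ad value appears in \cite{LW18,WNC25}, and Lewis and Wong \cite{LW18} use bid randomization as an instrument. The closest work is \cite{WHZ25}, with its extensions to second-price auctions \cite{WHH26} and to budget constraints \cite{HWY26}. These papers give worst-case rates of order $\sqrt T$ or $T^{2/3}$ and treat the HOB as a valid source of randomization. Independence of the HOB from both potential outcomes is assumed in \cite{HWY26}. In \cite{WHZ25} it is stated only for their difference, but the proof of Lemma~3.1 there averages over the HOB with both outcomes held fixed. The example above shows that a stronger condition is needed for that step. Our results for possibly confounded instances use only the weaker one.

\paragraph{Unknown valuation.} When the value is observed upon winning, weighting by the probability that a randomized bid beats the realized HOB is standard \cite{WPR16,FPS18,CCC24}. It is also used for static regret in \cite[Appendix A]{WHZ25}. Without contexts or baselines, regret close to $T^{1/3}$ is known for smooth HOBs \cite{ACG21}. Our functionals are moduli of continuity, in the spirit of the decision-estimation coefficient \cite{FGH23}.

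\paragraph{Causal inference and adaptation.} Centering the treatment to remove a baseline goes back to Robinson \cite{Rob88}; see \cite{KWS18} for bandits. Jittering a bid is a form of tie-breaker design \cite{OV20}. Limits on adapting to causal assumptions are known for confidence intervals \cite{CZY21} and for causal bandits \cite{BWR22}. For the latter, Liu, Attias and Roy \cite{LAR24} found a Pareto frontier that rules out attaining both optimal rates at once. Our audit uses the fact that a squared error can be tested with order $\sqrt d$ samples \cite{ITV10,KV18}, which was applied to bandit model selection in \cite{FKL19}. Our lower bound for the frontier adapts the reduction from testing to learning in \cite{ACL22}.

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$ and $\|x\|_\Lambda=\sqrt{x^\top\Lambda x}$, and $|A|$ is the length of an interval $A$. A CDF $G$ also denotes its measure. The symbols $C$, $\lesssim$ and $\asymp$ hide constants, and $\tO,\widetilde\Omega,\widetilde\Theta$ also hide powers of $\log T$. Constants are absolute in Theorem~\ref{thm:all} and Section~\ref{sec:base}. They depend only on the regularity parameter $\kappa$ in Section~\ref{sec:adapt}. Elsewhere they may depend on the HOB distribution and the value range, but never on $d$ or $T$.

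\subsection{Organization}

Section~\ref{sec:form} gives the model and the results. Section~\ref{sec:base} treats a bidder who knows whether the market is confounded, and Section~\ref{sec:adapt} treats one who does not. Section~\ref{sec:bin} covers binary feedback. The appendices contain the proofs of the lemmas and of the lower bounds.

\section{Problem Formulation and Main Results}\label{sec:form}

Table~\ref{tab} summarizes the rates established below.

\begin{table}[ht]
\centering\small
\caption{Minimax regret for a known HOB distribution, up to logarithmic factors}\label{tab}
\begin{tabular}{llccc}
\toprule
Feedback & Market & Unconfounded & All instances & Unconfounded, given $R$\\
\midrule
Full & Arbitrary & $\Psi_\uu$ & $\Psi_\cc$ & \\
Full & Regular & $\Psi_\uu$ & $d^{2/3}T^{1/3}$ & $\Psi_\uu+dT/R^2$\\
Full & Regular with overlap & $d$ & $d^{2/3}T^{1/3}$ & $d+dT/R^2$\\
Binary & Regular with overlap & $d$ & $\sqrt{dT}$ & $d+\sqrt d\,T/R$\\
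\bottomrule
\end{tabular}

\medskip
\footnotesize\emph{Note:} The last column restricts attention to policies with regret at most $R$ on all instances.
\end{table}

\subsection{JVEB Formulation}

Let $2\le d\le T$. In round $t\in[T]$ the bidder sees a context $x_t\in\mathbb R^d$ with $\|x_t\|_2\le1$ and bids $b_t\in[0,1]$. The HOB $M_t>0$ has CDF $G$. The win indicator is $W_t=\ind[b_t\ge M_t]$. She pays $b_tW_t$ and observes $W_t$ and the outcome $Y_t=v_{t,W_t}$, where $v_{t,1},v_{t,0}\in[-4,4]$ are the potential outcomes. Under \emph{full-information} feedback she also observes $M_t$. Under \emph{binary} feedback she does not.

The contexts are arbitrary and fixed in advance. The triples $(v_{t,1},v_{t,0},M_t)$ are independent over time, and their joint laws may vary with $t$. Every instance satisfies the following condition, where $V\subseteq[-1,1]$ is a known closed interval of positive length.

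\begin{assumption}[Linear treatment effect]\label{ass:lin}
There is an unknown $\theta_*$ with $\|\theta_*\|_2\le\sqrt d$ such that $\E[v_{t,1}-v_{t,0}\mid M_t]=\theta_*^\top x_t=:v_t\in V$ for all $t$.
\end{assumption}

\begin{definition}[Unconfounded instance]
An instance is \emph{unconfounded} if, in addition, $\E[v_{t,0}\mid M_t]=\E[v_{t,0}]$ for all $t$.
\end{definition}

Our bounds on the outcomes and on $\|\theta_*\|_2$ are looser than those of \cite{WHZ25}. The upper bounds therefore apply to that model, and the lower bounds use the extra room. Define the optimal payoff at value $v$, and the regret of a bid, by
\[
U(v)=\max_{b\in[0,1]}G(b)(v-b),\qquad D(b,v)=U(v)-G(b)(v-b).
\]
The function $U$ is convex, and the winning probability $q(v)$ of an optimal bid is a subgradient of $U$ at $v$. For fixed $G$ and $V$, let $R_\uu(\pi)$ be the supremum of $\E\sum_tD(b_t,v_t)$ over unconfounded instances under a policy $\pi$. Let $R_\cc(\pi)\ge R_\uu(\pi)$ be the supremum over all instances, confounded or not.

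\subsection{HOB Modeling and Estimation}\label{sec:hob}

For an interval $A=[v-h,v+h]$ with $0<h\le1$, define
\[
J(A)=U(v+h)+U(v-h)-2U(v),\qquad \bar q(A)=\frac{U(v+h)-U(v-h)}{2h},
\]
\[
I_\uu(A)=\bar q(A)\bigl(1-\bar q(A)\bigr),\qquad I_\cc(A)=J(A)/h .
\]
Here $J(A)$ measures the regret from knowing only that the value lies in $A$. The quantity $I_\uu(A)$ is the variance of the win indicator, all of which is informative on an unconfounded instance. Up to a constant, $I_\cc(A)$ is the part of this variance that the bidder can create herself by varying her value within $A$. For $k\in\{\uu,\cc\}$, put
\begin{equation}\label{eq:psi}
\Psi_k=\sup_{A=[v-h,v+h]\subseteq V,\ J(A)>0}\ J(A)\,\min\Bigl\{T,\ \frac{d}{h^2I_k(A)}\Bigr\},
\end{equation}
where an empty supremum is $0$. The cost of not knowing $G$ will be
\[
\Xi=\inf_{0<h\le1}\{T\bar J(h)+1/h\},\qquad\text{where } \bar J(h)=\sup_{v\in V}J([v-h,v+h]).
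\]
Note that $\Xi$ does not depend on $d$.

We use three elementary facts. For $A=[v-h,v+h]$ and every bid $b$,
\begin{gather}
J(A)=\min_{b'}\{D(b',v-h)+D(b',v+h)\},\label{eq:f1}\\
|G(b)-\bar q(A)|\le\bigl(J(A)/2+D(b,v)\bigr)/h,\label{eq:f2}\\
J(A)\le I_\cc(A)\le4I_\uu(A)\le1.\label{eq:f3}
\end{gather}
The first holds because the payoff is affine in the value. The second follows from $U(v\pm h)\ge U(v)-D(b,v)\pm hG(b)$. For the third, the averages of $q$ over the two halves of $A$ are $\bar q\pm I_\cc/2$, and both lie in $[0,1]$.

Our results on adaptation use the following condition.

\begin{assumption}[Regular market]\label{ass:reg}
For a known $\kappa\ge1$, the function $q=U'$ is $\kappa$-Lipschitz on $[-2,2]$, and it is not constant on $V$. On every subinterval of $[-2,2]$ where $0<q<1$ and the odds $q/(1-q)$ vary by a factor of at most $2$, we have $\operatorname{ess\,sup}q'\le\kappa\operatorname{ess\,inf}q'$.
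\end{assumption}

We say that \emph{overlap} holds if $0<q<1$ on $V$. Regularity does not require overlap. For example, every $\mathrm{Beta}(\nu,\nu')$ distribution with $\nu,\nu'\ge1$ is regular for $V=[-1,1]$. This includes the maximum of $\nu$ uniform bids.

\paragraph{Labels and HOB estimates.} Our algorithms give each round an independent random label. The label is \textsf{hob} or \textsf{val} with probability $1/4$ each. Otherwise it is uniform on $[K]$, where $K$ is the smallest odd integer above $7\log T$. If $G$ is known, set $\hG_t=G$ and $\delta_t=0$. If not, let $\hG_t$ be the empirical distribution of the HOBs in earlier \textsf{hob} rounds (a point mass at $1$ if there are none), and set $\delta_t^2=\min\{1,C\log T/t\}$. By Lemma~\ref{lem:vc}, with probability at least $1-1/T$,
\begin{equation}\label{eq:hob}
\Bigl|\sqrt{\hG_t(B)}-\sqrt{G(B)}\Bigr|\le\delta_t\quad\text{for all $t$ and all intervals $B\subseteq(0,\infty)$.}
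\end{equation}

\subsection{Main Results}

\subsubsection{Minimax Regret for Every HOB Distribution}

\begin{theorem}\label{thm:all}
Let $G$ and $V$ be arbitrary and let $k\in\{\uu,\cc\}$. Under full-information feedback with $G$ known,
\[
\Psi_k/36\ \le\ \inf_\pi R_k(\pi)\ \le\ C(\Psi_k\log^4T+\log T).
\]
For $k=\uu$, the same bounds hold under binary feedback. Under full-information feedback, one policy that does not know $G$ achieves $R_k\le C(\Psi_k\log^4T+\Xi\log^2T)$ for every $G$.
\end{theorem}

By \eqref{eq:f3}, we have $\Psi_\uu\le4\Psi_\cc\le4\sqrt{dT}$ and $\Xi\le2\sqrt T$. So the $\tO(\sqrt{dT})$ rate of \cite{WHZ25} survives arbitrary confounding of the baseline. The following examples are verified in Appendix~\ref{app:aux}.

\paragraph{Regular markets.} Here $\Psi_\cc\asymp d^{2/3}T^{1/3}$, $\Psi_\uu\gtrsim d$ and $\Xi\lesssim T^{1/3}$. Under overlap, $\Psi_\uu\asymp d$.

\paragraph{Beta HOBs without overlap.} For $\mathrm{Beta}(\nu,\nu')$ with $\nu,\nu'\ge1$ and $V=[-1,1]$, we have $\Psi_\uu\asymp d\,(T/d)^{1/(\nu+2)}$. Unconfoundedness does not improve the rate against one uniform competitor, and it helps more as competitors are added.

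\paragraph{Reserve prices.} Suppose $q$ jumps at an interior point of $V$, as it does at a reserve price that binds with positive probability. Then $\Psi_\uu\asymp\Psi_\cc\asymp\sqrt{dT}$.

\subsubsection{Adaptation under Full-information Feedback}

\begin{theorem}[Pareto frontier]\label{thm:front}
Consider a regular market with full-information feedback.
\begin{enumerate}
\item[(a)] For every $R\ge d^{2/3}T^{1/3}$, there is a policy $\pi$ that knows $G$ and satisfies
\[
R_\cc(\pi)\le CR\log^5T,\qquad R_\uu(\pi)\le C\Bigl(\Psi_\uu\log^4T+\frac{dT}{R^2}+\log T\Bigr),
\]
where $C$ depends only on $\kappa$. If $G$ is unknown, the same holds with $CT^{1/3}\log T$ added to the second bound.
\item[(b)] Even if $G$ is known, every policy $\pi$ satisfies
\[
R_\cc(\pi)\gtrsim d^{2/3}T^{1/3},\qquad R_\uu(\pi)\gtrsim\Psi_\uu+\frac{dT}{R_\cc(\pi)^2\log^2T}.
\]
\end{enumerate}
\end{theorem}

For known $G$, the choice $R=\sqrt T+d^{2/3}T^{1/3}$ keeps the optimal unconfounded regret $\tO(\Psi_\uu)$, and still guarantees $\tO(\sqrt{dT})$ or better under confounding. At the other end, $R=d^{2/3}T^{1/3}$ costs only $(T/d)^{1/3}$ extra. This is a $1/d$ fraction of the cost of learning $\theta_*$ by experiments.

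\begin{corollary}[Adaptation is free when $G$ is unknown]\label{cor:free}
Under full-information feedback, one policy that does not know $G$ achieves
\[
R_\uu=\tO(\Psi_\uu+T^{1/3})\qquad\text{and}\qquad R_\cc=\tO(d^{2/3}T^{1/3})
\]
in every regular market with parameter $\kappa$. Each term is necessary even for a policy that is told whether the instance is confounded. The terms $\Psi_\uu$ and $d^{2/3}T^{1/3}$ are necessary for each such $G$. If $\kappa\ge3$ and $1/2\in V$, the term $T^{1/3}$ is necessary in the worst case over such $G$, even if the values are known.
\end{corollary}

\subsubsection{Adaptation under Binary Feedback}

\begin{theorem}\label{thm:bin}
Consider a regular market with known $G$ and binary feedback.
\begin{enumerate}
\item[(a)] If overlap holds, then for every $R\ge\sqrt{dT}$ some policy has $R_\cc=\tO(R)$ and $R_\uu=\tO(d+\sqrt d\,T/R)$.
\item[(b)] Every policy has $R_\cc\gtrsim\sqrt{dT}$ and $R_\uu\gtrsim d+\sqrt d\,T/(R_\cc\log T)$.
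\end{enumerate}
\end{theorem}

The gap between the two feedback types has a simple source. Jitter of width $g$ costs order $g^2$ per round and decides a fraction of order $g$ of the auctions. A bidder who sees the HOB knows which auctions these were, and gains information of order $g$ per round. A bidder who does not must average over all auctions, and gains only $g^2$.

\begin{remark}
The upper bounds in Theorems~\ref{thm:all} and~\ref{thm:front} use $G$ one round at a time. They therefore also hold for known context-dependent distributions $G_t$, with $\Psi_k$ replaced by its maximum over $t$. In Theorem~\ref{thm:front}, each $G_t$ must be regular with the same $\kappa$.
\end{remark}

\section{Bidding with Known Confounding Status}\label{sec:base}

This section proves the upper bounds in Theorem~\ref{thm:all}.

\subsection{Bidding from an Interval}

Fix a round and drop the index $t$, writing $v_1,v_0$ for its potential outcomes. Hats denote quantities computed from $\hG$ in place of $G$. Let $\hb(z)$ be the smallest maximizer of $\hG(b)(z-b)$. To \emph{bid from} an interval $A\subseteq V$ means to draw $z$ uniformly from $A$ and bid $\hb(z)$. Let
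\[
p(m)=\PP_z\bigl(\hb(z)\ge m\bigr),\qquad \bar p=\int p\,d\hG .
\]
We use two centered versions of the win indicator, each with a computable variance proxy:
\begin{align*}
Z_\uu&=W-\bar p, & \lambda_\uu(A)&=\bar p(1-\bar p)+\delta^2,\\
Z_\cc&=W-p(M), & \lambda_\cc(A)&=\textstyle\int p(1-p)\,d\hG+\delta^2 .
\end{align*}
The first uses the randomness of the market. The second uses only the bidder's own randomness. We call type $\cc$ \emph{valid} on every instance, and type $\uu$ valid on unconfounded instances.

\begin{lemma}[Bias and variance]\label{lem:bias}
Suppose \eqref{eq:hob} holds. For both types, $|\E Z_k^2-\lambda_k|\lesssim\delta\sqrt{\lambda_k}\le\lambda_k$. If type $k$ is valid, then $|\E[Z_kY]-\lambda_kv|\lesssim\delta\sqrt{\lambda_k}$. Moreover, $\E[Z_\cc W]=\E Z_\cc^2$ and $\E[Z_\cc Y]=v\,\E Z_\cc^2$.
\end{lemma}

The next lemma says that a round with large regret is also informative.

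\begin{lemma}[Regret and information]\label{lem:key}
Suppose \eqref{eq:hob} holds, and let $\epsilon\ge\inf_{0<h\le1}\{\bar J(h)+\delta^2/h\}$. There is an absolute constant $C_0$ such that the following hold for every interval $A\subseteq V$.
\begin{enumerate}
\item[(a)] $\hJ(A)\le2J(A)+C\epsilon$ and $J(A)\le2\hJ(A)+C\epsilon$. Also, $D(\hb(z),z)\lesssim\epsilon$ for all $z\in V$.
\item[(b)] If the value lies in $A$, bidding from $A$ has expected regret at most $C(J(A)+\epsilon)$.
\item[(c)] $\lambda_\uu\ge\lambda_\cc\ge\hJ(A)/(2|A|)$. If $J(A)\ge C_0\epsilon$, then $\lambda_\cc\ge I_\cc(A)/16$ and $\lambda_\uu\asymp I_\uu(A)$.
\item[(d)] For both types, $J(A)\lesssim\Psi_k/T+\epsilon+(\Psi_k/d)\,|A|^2\lambda_k(A)$.
\end{enumerate}
\end{lemma}

\subsection{Base Algorithm}

We keep one regression per scale, following Auer \cite{Aue02}, and clip the weights of high-leverage rounds as in \cite{HZZG22}. Let $S=\lceil\log_2T\rceil$, and let $\gamma=C\log T$ for a large enough constant.

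\begin{algo}[Base algorithm of type $k$]\label{alg:base}
For $s=0,\dots,S$, initialize regression $(k,s)$ with $\Lambda_{k,s}=\mathbf I/d$ and $y_{k,s}=0$. In round $t$:
\begin{enumerate}
\item Set $A\gets V$ and $s\gets0$.
\item If $s=S$ or $\gamma\|x_t\|_{\Lambda_{k,s}^{-1}}>|A|/4$, go to Step 3. Otherwise, replace $A$ by the subinterval of half its length whose midpoint is nearest to $x_t^\top\Lambda_{k,s}^{-1}y_{k,s}$. Increase $s$ by one and repeat this step.
\item Set $A_t=A$ and $\lambda_t=\lambda_k(A_t)$. Draw the label of the round, and bid from $A_t$.
\item If the label is \textsf{val}, set $a_t=\min\{1,1/\|x_t\|_{\Lambda_{k,s}^{-1}}\}$. Add $a_t\lambda_tx_tx_t^\top$ to $\Lambda_{k,s}$, and add $a_tZ_kY_tx_t$ to $y_{k,s}$.
\end{enumerate}
\end{algo}

\begin{lemma}[Confidence intervals]\label{lem:ci}
The following hold for Algorithm~\ref{alg:base}, and for Algorithm~\ref{alg:master} below with its alarm disabled.
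\begin{enumerate}
\item[(a)] With probability $1-O(1/T)$, we have $|x_t^\top\Lambda_{k,s}^{-1}y_{k,s}-v_t|\le\gamma\|x_t\|_{\Lambda_{k,s}^{-1}}$ in every round $t$, for every regression $(k,s)$ of a valid type.
\item[(b)] The sum of $|A_t|^2\lambda_t$ over the \textsf{val} rounds is at most $Cd\log^4T$.
\end{enumerate}
\end{lemma}

\subsection{Regret Upper Bound}

Let $\epsilon_t=\inf_{0<h\le 1}\{\bar J(h)+\delta_t^2/h\}$. Since $D\le2$, events of probability $O(1/T)$ add only $O(1)$ to the regret. So assume \eqref{eq:hob} and the event in Lemma~\ref{lem:ci}(a). Each halving in Step 2 keeps $v_t$ inside the interval, so $v_t\in A_t$.

Sum Lemma~\ref{lem:key}(d) over the \textsf{val} rounds and apply Lemma~\ref{lem:ci}(b). The label is drawn after $A_t$ is chosen, so Lemma~\ref{lem:thin} extends the bound to all rounds. With probability $1-O(1/T)$,
\begin{equation}\label{eq:sumJ}
\sum_{t=1}^TJ(A_t)\lesssim\Psi_k\log^4T+\sum_{t=1}^T\epsilon_t+\log T.
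\end{equation}
By Lemma~\ref{lem:key}(b), the regret obeys the same bound. If $G$ is known, then $\epsilon_t=0$ because $\bar J(h)\le h$, and the type $\uu$ algorithm never looks at $M_t$. If $G$ is unknown, then $\sum_t\delta_t^2\lesssim\log^2T$, so $\sum_t\epsilon_t\lesssim\Xi\log^2T$. Since $\Xi\ge1$, this proves the upper bounds in Theorem~\ref{thm:all}.\qed

\section{Adapting to Confounding}\label{sec:adapt}

We now prove Theorem~\ref{thm:front}(a). In a regular market $\bar J(h)\le\kappa h^2$, so Lemma~\ref{lem:key} applies with the computable choice $\epsilon_t=(1+\kappa)\delta_t^{4/3}$. The sum of the $\epsilon_t$ is $0$ for known $G$ and $O(T^{1/3}\log T)$ otherwise. Also,
\begin{equation}\label{eq:psiR}
\Psi_\uu\le4\Psi_\cc\le4\sup_h\min\{\kappa Th^2,d/h\}\lesssim d^{2/3}T^{1/3}\le R .
\end{equation}

\subsection{Certifying Overlap}

Where overlap is poor, the bidder's own randomization is about as informative as the natural experiment, so she has no reason to trust the latter. We make this distinction with a test. Call $A\subseteq V$ \emph{certified} in a given round if
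\[
C_1\epsilon<\hJ(A)\le c_1|A|\,\lambda_\uu(A),
\]
where $C_1$ is a large constant and $c_1$ is a small one.

\begin{lemma}\label{lem:cert}
Suppose \eqref{eq:hob} holds and the market is regular.
\begin{enumerate}
\item[(a)] If $A$ is not certified, then $J(A)\lesssim\Psi_\uu/T+\epsilon+(\Psi_\uu/d)\,|A|^2\lambda_\cc(A)$.
\item[(b)] If $A$ is certified, let $\alpha=\hJ(A)/|A|^2$. Then $\alpha\lesssim1$, and $J(A')\asymp\alpha|A'|^2$ for every interval $A'\subseteq A$. Moreover, $D(\hb(z),v)\lesssim\alpha(z-v)^2+\epsilon$ for all $z,v\in A$.
\end{enumerate}
\end{lemma}

Part (a) pairs the unconfounded rate $\Psi_\uu$ with the always valid weight $\lambda_\cc$. Part (b) says that after certification the regret is bounded by a weighted squared error, and such an error can be tested.

\subsection{The Audit Statistic}

Let $X$ be a matrix with $d$ columns, and let $P$ be the orthogonal projection onto its column space. Given a known vector $\zeta$ and a noisy observation $\xi$ of $\mu=X\theta_*-\zeta$, define
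\begin{equation}\label{eq:stat}
\widehat Q=\|(\mathbf I-P)\zeta\|_2^2+\sum_{i\ne j}P_{ij}\xi_i\xi_j .
\end{equation}

\begin{lemma}\label{lem:test}
Let $X$ and $\zeta$ be fixed. Suppose the $\xi_i$ are independent, with $|\E\xi_i-\mu_i|\le|\mu_i|/4$, $\operatorname{Var}\xi_i\lesssim1$ and $\mu_i^2\lesssim1/\sqrt d$. Then with probability at least $0.9$,
\begin{equation}\label{eq:test}
\tfrac12\|\mu\|_2^2-C\sqrt d\ \le\ \widehat Q\ \le\ 2\|\mu\|_2^2+C\sqrt d .
\end{equation}
\end{lemma}

\subsection{Master Algorithm}

\begin{algo}[Master algorithm with target $R$]\label{alg:master}
Set $\eta=\sqrt d/R$, and keep the regressions of both types. In round $t$:
\begin{enumerate}
\item \emph{Descend.} Run Steps 1 and 2 of Algorithm~\ref{alg:base}, starting with $k=\cc$. Before each execution of Step 2 with $k=\cc$, check whether the current interval $A$ is certified. If it is, set $H_t=A$ and $\alpha_t=\hJ(A)/|A|^2$, and continue from the same $A$ and $s$ with $k=\uu$. Let $A_t$ be the final interval, $\hv_t$ its midpoint, $k_t$ the final type, and $\lambda_t=\lambda_{k_t}(A_t)$.
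\item \emph{Set the jitter.} If $k_t=\uu$, let $g_t=\max\{\eta,C_2\sqrt{\epsilon_t/\alpha_t}\}$. Call the round \emph{auditable} if $k_t=\uu$ and $g_t\le|H_t|$. Then draw the label.
\item \emph{Bid.} If the round is auditable and its label is $j\in[K]$, bid from the leftmost interval $A_t'\subseteq H_t$ of length $g_t$ that contains $\hv_t$. Append to group $j$ the row $\sqrt{\eta\alpha_t}\,x_t^\top$ and the entries
\[
\zeta_t=\sqrt{\eta\alpha_t}\;\hv_t,\qquad \xi_t=\sqrt{\eta\alpha_t}\;\frac{Z_\cc\,(Y_t-\hv_tW_t)}{\lambda_\cc(A_t')} .
\]
Otherwise, bid from $A_t$ and run Step 4 of Algorithm~\ref{alg:base} with $k=k_t$.
\item \emph{Test.} Compute \eqref{eq:stat} for each group. If the median exceeds $C_3\sqrt d\log^4T$, raise the alarm: discard all data and run Algorithm~\ref{alg:base} with $k=\cc$ for the remaining rounds.
\end{enumerate}
\end{algo}

The constants $C_2$ and then $C_3$ are chosen large enough in terms of $\kappa$.

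\subsection{Regret Analysis}\label{sec:analysis}

We analyze the run with the alarm disabled, which agrees with the true run up to the alarm. Assume \eqref{eq:hob} and the event in Lemma~\ref{lem:ci}(a). Each further event below also fails with probability $O(1/T)$. Define
\[
w_t=\alpha_t(v_t-\hv_t)^2\ \text{ for auditable $t$},\qquad w_t=0\ \text{ otherwise},\qquad Q_t=\sum_{\tau\le t}w_\tau .
\]
Let $Q_{t,j}$ be the part of $Q_t$ that comes from rounds with label $j$.

\paragraph{Reduction to $Q_t$.} Type $\cc$ is always valid. So on every instance, $v_t\in A_t$ if $k_t=\cc$, and $v_t\in H_t$ if $k_t=\uu$. We claim that the expected regret of round $t$, given the past, is at most
\begin{equation}\label{eq:round}
C\bigl(J(A_t)+\epsilon_t+\eta^2+w_t\bigr).
\end{equation}
For $k_t=\cc$ this follows from Lemma~\ref{lem:key}(b). For $k_t=\uu$, Lemma~\ref{lem:cert}(b) bounds the regret by $C(\alpha_t(z-v_t)^2+\epsilon_t)$, where $z\in H_t$ is the drawn value. It also gives $\alpha_t|A_t|^2\lesssim J(A_t)$ and $\alpha_tg_t^2\lesssim\eta^2+\epsilon_t$. If the round is auditable, then $|z-v_t|\le|v_t-\hv_t|+\max\{|A_t|,g_t\}$. If not, then $|z-v_t|\le|H_t|<g_t$. Both cases give \eqref{eq:round}.

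Next, apply Lemma~\ref{lem:cert}(a) when $k_t=\cc$, and Lemma~\ref{lem:key}(d) when $k_t=\uu$. In both cases,
\[
J(A_t)\lesssim\Psi_\uu/T+\epsilon_t+(\Psi_\uu/d)\,|A_t|^2\lambda_t .
\]
Hence \eqref{eq:sumJ} holds with $k=\uu$, whether or not the instance is confounded. The sum of \eqref{eq:round} up to time $t$ is therefore at most
\begin{equation}\label{eq:total}
C\Bigl(\Psi_\uu\log^4T+\sum_{\tau=1}^T\epsilon_\tau+\log T+\frac{dT}{R^2}+Q_t\Bigr).
\end{equation}

\paragraph{The audit tracks $Q_t$.} Condition on all labels and on the data of all \textsf{hob} and \textsf{val} rounds. This fixes every interval and weight, since audit data enter only the alarm. The $\xi_t$ remain independent.

In an auditable round, $J(A_t')\asymp\alpha_tg_t^2\ge C_2^2\epsilon_t$. For large $C_2$, Lemma~\ref{lem:key}(c) then gives
\[
\lambda_\cc(A_t')\gtrsim\alpha_tg_t\ge\max\{\eta\alpha_t,\ C_2^2\delta_t^2/2\},
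\]
where we used $g_t\le2$ and $\epsilon_t\ge\delta_t^2$. By Lemma~\ref{lem:bias}, the ratio $\E Z_\cc^2/\lambda_\cc(A_t')$ lies in $[3/4,5/4]$ when $C_2$ is large. The mean of $\xi_t$ is this ratio times $\mu_t=\sqrt{\eta\alpha_t}\,(v_t-\hv_t)$, and $\operatorname{Var}\xi_t\lesssim\eta\alpha_t/\lambda_\cc(A_t')\lesssim1$. Finally, $\mu_t^2\lesssim\eta\le1/\sqrt d$, because $R\ge d$.

So Lemma~\ref{lem:test} applies to group $j$ at time $t$, with $\|\mu\|_2^2=\eta Q_{t,j}$. The groups are conditionally independent. By Hoeffding's inequality and a union bound over $t$, with probability at least $1-Te^{-0.32K}\ge1-1/T$, a majority of the groups satisfy \eqref{eq:test} at every time.

\paragraph{Unconfounded instances.} Both types are valid, so $v_t\in A_t$ and $w_t\lesssim J(A_t)$. By \eqref{eq:sumJ},
\[
Q_T\lesssim\Psi_\uu\log^4T+\sum_t\epsilon_t+\log T .
\]
By \eqref{eq:psiR}, this is at most $CR\log^4T$. Thus $\eta Q_T\lesssim\sqrt d\log^4T$, and for large $C_3$ the alarm never rings. Substituting the bound on $Q_T$ into \eqref{eq:total} gives the claimed bound on $R_\uu$.

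\paragraph{Arbitrary instances.} Let $t$ be the last round that ends before any alarm. A majority of the groups are then at or below the threshold, so some group $j$ among them satisfies \eqref{eq:test}. For this group $Q_{t,j}\lesssim R\log^4T$. Since $w_\tau\lesssim1$, Lemma~\ref{lem:thin} applied to $\min\{w_\tau,1\}$ gives
\[
Q_t\lesssim K(Q_{t,j}+\log T)\lesssim R\log^5T .
\]
Also $dT/R^2\le R$. By \eqref{eq:total}, the regret up to the alarm is $O(R\log^5T)$. The rounds after the alarm are independent of the past. By Theorem~\ref{thm:all} and \eqref{eq:psiR}, their regret is $O(R\log^4T)$. This proves Theorem~\ref{thm:front}(a). Taking $R=d^{2/3}T^{1/3}$ gives the upper bounds in Corollary~\ref{cor:free}.\qed

\section{Binary HOB Feedback}\label{sec:bin}

We prove Theorem~\ref{thm:bin}(a). Under overlap, $V$ is covered by a finite chain of overlapping intervals on each of which the odds vary by a factor of at most $2$. Regularity then gives $q'\asymp1$ on $V$, so $J(A)\asymp|A|^2$ for $A\subseteq V$. Since $G$ is known, also $D(\hb(z),v)\le\kappa(z-v)^2/2$.

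Without the HOB, $Z_\cc$ cannot be computed. When bidding from $A$, we use instead
\[
Z_\bb=q(z)-\bar q(A),\qquad\lambda_\bb(A)=\E Z_\bb^2\asymp|A|^2 .
\]
The variable $Z_\bb$ has mean zero and is independent of $(M,v_0,v_1)$. Hence $\E[Z_\bb W]=\lambda_\bb$ and $\E[Z_\bb Y]=\lambda_\bb v$ on every instance, and Lemma~\ref{lem:ci} holds for this type as well. Moreover,
\[
J(A)\lesssim|A|^2\lesssim\sqrt{d/T}+\sqrt{T/d}\;|A|^2\lambda_\bb(A).
\]
This is Lemma~\ref{lem:key}(d) with $\sqrt{dT}$ in place of $\Psi_k$. So Algorithm~\ref{alg:base} of type $\bb$ has regret $\tO(\sqrt{dT})$ on every instance.

Now run Algorithm~\ref{alg:master} with the following changes. Every descent uses type $\uu$ from the start, with $H_t=V$ and $\alpha_t=1$. The jitter is $g_t=\min\{\sqrt\eta,|V|\}\asymp\sqrt\eta$. Type $\bb$ replaces type $\cc$ in the audit and after the alarm. Since $\lambda_\bb(A_t')\asymp\eta$, the hypotheses of Lemma~\ref{lem:test} still hold. The only change in Section~\ref{sec:analysis} is that jitter costs $O(\eta)$ per round in \eqref{eq:round}, so the term $dT/R^2$ in \eqref{eq:total} becomes $\sqrt d\,T/R\le R$. Since $\Psi_\uu\asymp d$, the claim follows.\qed

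\section{Conclusion and Future Directions}

We determined the value of the natural experiment in JVEB for every HOB distribution. In regular markets with revealed HOBs, we also determined the price of guarding against its failure, and this price is no larger than that of learning to shade bids. Several questions remain open. We do not know the Pareto frontier for general irregular distributions, or under binary feedback without overlap. We have not treated HOB distributions that are both unknown and context-dependent. Finally, our audit uses that the contexts are fixed in advance, and it is unclear whether its $\sqrt d$ saving survives adaptively chosen contexts.

\appendix

\section{Proofs of Main Lemmas}

\subsection{Proof of Lemma~\ref{lem:bias}}

Let $b,b'$ be independent copies of the bid. The integrals of $p$, $1-p$ and $p(1-p)$ against $G$ are the expected masses of the random intervals $(0,b]$, $(b,\infty)$ and $(b',b]$. By \eqref{eq:hob} and Minkowski's inequality, the square root of each integral changes by at most $\delta$ when $G$ is replaced by $\hG$.

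For type $\cc$, we have $\E Z_\cc^2=\int p(1-p)\,dG$, which gives the first claim. Given $(M,v_0,v_1)$, the mean of $Z_\cc$ is zero and the mean of $Z_\cc W$ is $p(M)(1-p(M))$. The remaining claims follow from $Y=v_0+W(v_1-v_0)$ and Assumption~\ref{ass:lin}.

For type $\uu$, let $\tilde p=\int p\,dG=\E W$. The first paragraph gives
\begin{equation}\label{eq:ptilde}
|\tilde p-\bar p|\le2\delta\sqrt{\min\{\bar p,1-\bar p\}}+\delta^2\lesssim\delta\sqrt{\lambda_\uu},\qquad \tilde p(1-\tilde p)+\delta^2\asymp\lambda_\uu .
\end{equation}
Now $\E Z_\uu^2=\bar p(1-\bar p)+(\tilde p-\bar p)(1-2\bar p)$. On an unconfounded instance, $\E[Z_\uu Y]=(\tilde p-\bar p)\E v_0+\tilde p(1-\bar p)v$. Both claims follow.\qed

\subsection{Proof of Lemma~\ref{lem:key}}

\emph{(a)} Fix $v\in V$ and bids $b<b'$. Write $D=D(b,v)$, $D'=D(b',v)$ and $\rho=G((b,b'])$. Then
\[
D-D'=\rho\,(v-b')-G(b)(b'-b).
\]
In particular, $G(b)(b'-b)^2\le G(b)(b'-b)\le2\rho+D+D'$. By \eqref{eq:hob}, we have $|\hG(B)-G(B)|\le2\delta\sqrt{G(B)}+\delta^2$ for every interval $B$. Applying this to both terms above gives
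\[
|(\widehat D-\widehat D')-(D-D')|\lesssim\delta\sqrt{\rho+D+D'}+\delta^2 .
\]
For every $h\in(0,1]$, \eqref{eq:f2} gives $\rho\le(\bar J(h)+D+D')/h$. By the AM--GM inequality and optimizing over $h$,
\[
|(\widehat D-\widehat D')-(D-D')|\le(D+D')/3+C\epsilon .
\]
This inequality is symmetric in the two bids. Taking $b'$ optimal under $G$, and then optimal under $\hG$, yields
\begin{equation}\label{eq:compare}
D(b,v)\le2\widehat D(b,v)+C\epsilon,\qquad\widehat D(b,v)\le2D(b,v)+C\epsilon
\end{equation}
for every $b$. Part (a) follows from \eqref{eq:compare} and \eqref{eq:f1}.

\emph{(b)} Let $A=[a,a']$ and $\widehat q(z)=\hG(\hb(z))$, which is a subgradient of $\widehat U$. Then
\[
\E_z\widehat D(\hb(z),v)=\E_z\bigl[\widehat U(v)-\widehat U(z)-\widehat q(z)(v-z)\bigr].
\]
This is convex in $v$. At $v=a$ and at $v=a'$, integration by parts shows that it equals $\widehat U(a)+\widehat U(a')-2\E_z\widehat U(z)$. By Jensen's inequality this is at most $\hJ(A)$. Now apply \eqref{eq:compare} and (a).

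\emph{(c)} Concavity of $p(1-p)$ gives $\lambda_\uu\ge\lambda_\cc$. For independent uniform $z,z'\in A$, we have $\lambda_\cc\ge\frac12\E|\widehat q(z)-\widehat q(z')|$. With probability $1/2$, the two points lie in different halves of $A$. The averages of $\widehat q$ over the two halves differ by $2\hJ(A)/|A|$. Hence $\lambda_\cc\ge\hJ(A)/(2|A|)$.

Suppose $J(A)\ge C_0\epsilon$ with $C_0$ large. Then $\hJ\ge J/4$ by (a), so $\lambda_\cc\ge I_\cc/16$. Averaging \eqref{eq:f2} over the bid and using (b) gives $|\tilde p-\bar q|\lesssim I_\cc$. Therefore $|\tilde p(1-\tilde p)-I_\uu|\lesssim I_\cc$. With \eqref{eq:ptilde}, this gives $I_\uu\lesssim\lambda_\uu+I_\cc\lesssim\lambda_\uu$. It also gives $\lambda_\uu\lesssim I_\uu+I_\cc+\delta^2\lesssim I_\uu$, by \eqref{eq:f3} and $\delta^2\le\epsilon\lesssim J$.

\emph{(d)} If $J(A)\le C_0\epsilon$ or $TJ(A)\le\Psi_k$, there is nothing to prove. Otherwise \eqref{eq:psi} gives $J(A)\le(\Psi_k/d)(|A|/2)^2I_k(A)$, and (c) gives $I_k\lesssim\lambda_k$.\qed

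\subsection{Proof of Lemma~\ref{lem:ci}}

\emph{(a)} Order the regressions as $(\cc,0),\dots,(\cc,S),(\uu,0),\dots,(\uu,S)$. Each descent consults them in increasing order.

We construct the process as follows. For each round, draw in advance independent copies of $(v_{t,1},v_{t,0},M_t)$ and of the uniform seed for $z$. There is one copy for each regression, and one for each label other than \textsf{val}. A \textsf{val} round uses the copy of the regression it updates, and any other round uses the copy of its label. The choice is made before the copies of that round are read, so the law of the process is unchanged.

Fix a regression. Condition on the labels, the \textsf{hob} copies, and the copies of all earlier regressions. By induction, this fixes every $\hG_t$ and the whole history of the earlier regressions. Whether a round stops at our regression depends only on these and on its matrix $\Lambda$, not on its vector $y$. By induction on time, the rounds it stores are therefore fixed, along with their intervals and weights. Their observations $Z_\tau Y_\tau$ are conditionally independent.

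Assume \eqref{eq:hob}, which is determined by the conditioning. Let $\Lambda,y$ be the state at time $t$. Write $\ell=\|x_t\|_{\Lambda^{-1}}$ and $f_\tau=a_\tau x_t^\top\Lambda^{-1}x_\tau$ for each stored round $\tau$. Then
\[
x_t^\top\Lambda^{-1}y-v_t=\sum_\tau f_\tau(Z_\tau Y_\tau-\lambda_\tau v_\tau)-x_t^\top\Lambda^{-1}\theta_*/d .
\]
The last term is at most $\ell$ in absolute value, since $\Lambda\succeq\mathbf I/d$ and $\|\theta_*\|_2\le\sqrt d$. Because $a_\tau\le1$, we have $\sum_\tau f_\tau^2\lambda_\tau\le\ell^2$. Because $\Lambda$ only grows, $a_\tau\|x_\tau\|_{\Lambda^{-1}}\le1$, so $|f_\tau|\le\ell$.

By Lemma~\ref{lem:bias} and the Cauchy--Schwarz inequality, the mean of the sum is at most $C\ell(\sum_\tau\delta_\tau^2)^{1/2}\lesssim\ell\log T$ in absolute value. Its variance is $O(\ell^2)$, and each centered term is bounded by $8\ell$. Bernstein's inequality and a union bound over rounds and regressions complete the proof.

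\emph{(b)} Fix a regression with $s<S$, and let $\ell_t=\|x_t\|_{\Lambda^{-1}}$ just before round $t$ is stored. The elliptical potential lemma \cite[Lemma 11]{APS11} bounds $\sum_t\min\{1,a_t\lambda_t\ell_t^2\}$ by twice the increase in $\log\det\Lambda$. Since $\lambda_t\le2$, this is at most $2d\log(1+2T)$. The stopping rule gives $a_t\ell_t^2=\min\{\ell_t^2,\ell_t\}\ge(|A_t|/4\gamma)^2$. So this regression contributes $O(\gamma^2d\log T)$ to the sum. There are $O(\log T)$ regressions, and rounds with $s=S$ have $|A_t|\le2/T$.\qed

\subsection{Proof of Lemma~\ref{lem:cert}}

\emph{(a)} If $\hJ(A)\le C_1\epsilon$, then $J(A)\lesssim\epsilon$ by Lemma~\ref{lem:key}(a). Otherwise $\lambda_\uu<\hJ(A)/(c_1|A|)\le2\lambda_\cc/c_1$ by Lemma~\ref{lem:key}(c). Now apply Lemma~\ref{lem:key}(d) with $k=\uu$.

\emph{(b)} Let $A=[m-h,m+h]$ and $A^+=[m-2h,m+2h]\subseteq[-2,2]$. For large $C_1$, Lemma~\ref{lem:key}(a) gives $J(A)\asymp\hJ(A)>0$ and $J(A)\ge C_0\epsilon$. Lemma~\ref{lem:key}(c) then gives $I_\cc\lesssim c_1\lambda_\uu\lesssim c_1I_\uu$. Choose $c_1$ so that $I_\cc\le I_\uu/(20\kappa)$.

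The averages of the monotone function $q$ over the halves of $A$ are $\bar q\pm I_\cc/2$. Hence
\[
|q(m)-\bar q|\le I_\cc/2,\qquad q(m+h/2)-q(m-h/2)\le2I_\cc .
\]
So the closed interval $A^\circ=\{z\in A^+:|q(z)-\bar q|\le I_\uu/4\}$ contains $[m-h/2,m+h/2]$, and the essential infimum of $q'$ on $A^\circ$ is at most $2I_\cc/h$. On $A^\circ$ we have $0<q<1$, and the odds vary by a factor of at most
\[
\frac{1+(1-\bar q)/4}{1-(1-\bar q)/4}\cdot\frac{1+\bar q/4}{1-\bar q/4}\le\frac53 .
\]
By regularity, $q'\le2\kappa I_\cc/h$ on $A^\circ$. Thus $|q-\bar q|\le(4\kappa+\frac12)I_\cc<I_\uu/4$ on $A^\circ$. Since $q$ is continuous, this strict inequality forces $A^\circ=A^+$.

So $q'$ varies by a factor of at most $\kappa$ on $A^+$. Since $J(A)=\int_A(h-|z-m|)q'(z)\,dz$, we get $q'\asymp\alpha$ on $A^+$. This proves the first two claims.

For the last claim, let $z'=z-(v-z)/2\in A^+$, so that $z=v/3+2z'/3$. For any bid $b$,
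\[
\tfrac13D(b,v)+\tfrac23D(b,z')-D(b,z)=\tfrac13U(v)+\tfrac23U(z')-U(z)\lesssim\alpha(v-z)^2 .
\]
Take $b=\hb(z)$, and use $D(b,z')\ge0$ and $D(\hb(z),z)\lesssim\epsilon$.\qed

\subsection{Proof of Lemma~\ref{lem:test}}

Let $\tilde\mu=\E\xi$. Since $(\mathbf I-P)\zeta=-(\mathbf I-P)\mu$,
\[
\E\widehat Q=\|(\mathbf I-P)\mu\|_2^2+\|P\tilde\mu\|_2^2-\sum_iP_{ii}\tilde\mu_i^2=\|\mu+P(\tilde\mu-\mu)\|_2^2-\sum_iP_{ii}\tilde\mu_i^2 .
\]
The first term on the right lies between $\frac9{16}\|\mu\|_2^2$ and $\frac{25}{16}\|\mu\|_2^2$. The sum lies in $[0,C\sqrt d]$, because $\operatorname{tr}P\le d$.

Let $P^\circ$ be $P$ with its diagonal set to zero. Then $\|P^\circ\|_{\mathrm{op}}\le1$ and $\|P^\circ\|_F^2\le d$. With $\varepsilon=\xi-\tilde\mu$, we have $\widehat Q-\E\widehat Q=2\tilde\mu^\top P^\circ\varepsilon+\varepsilon^\top P^\circ\varepsilon$. By independence, $\operatorname{Var}\widehat Q\lesssim\|\mu\|_2^2+d$. By Chebyshev's inequality, with probability at least $0.9$ the deviation is at most $C(\|\mu\|_2+\sqrt d)\le\|\mu\|_2^2/16+C'\sqrt d$.\qed

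\section{Proofs of Lower Bounds}

\subsection{A Family of Instances}

Let $\omega_t$ be uniform on $(0,1)$ and $M_t=G^{-1}(\omega_t)$, so that $W_t=\ind[\omega_t\le G(b_t)]$. Under full-information feedback we reveal $\omega_t$, which can only help the bidder. Fix a reference value $v$ and a number $q_0\in[0,1]$. A round has \emph{shift} $e$, where $v\pm e\in V$, if its outcomes take values in $\{-4,4\}$ and
\[
\E[v_{t,w}\mid\omega_t]=(w-\tfrac12)v+\bigl(w-\phi(\omega_t)\bigr)e,\qquad w\in\{0,1\}.
\]
We couple the two outcomes monotonically. Then $v_{t,1}-v_{t,0}$ is independent of $M_t$ and has mean $v+e$. We use three choices of $\phi$, each with an information function $\iota$:
\begin{center}
\begin{tabular}{lll}
\toprule
Setting & $\phi(\omega)$ & $\iota(b)$\\
\midrule
Unconfounded & $q_0$ & $q_0(1-q_0)+|G(b)-q_0|$\\
Confounded, full information & $\ind[\omega\le q_0]$ & $|G(b)-q_0|$\\
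Confounded, binary & $1+q_0-2\omega$ & $(G(b)-q_0)^2$\\
\bottomrule
\end{tabular}
\end{center}
All conditional means lie in $[-2,2]$. For two laws on $\{-4,4\}$ with means $m,m'\in[-2,2]$, the $\chi^2$ bound gives $\KL\le(m-m')^2/12$. In the first two rows, $\E(W-\phi(\omega))^2\le\iota(b)$. In the third row, $\omega$ is hidden and $\E[W-\phi(\omega)\mid W]=G(b)-q_0$ for both values of $W$. So in each setting, the laws of one round's feedback under shifts $0$ and $e$ satisfy, in either order,
\begin{equation}\label{eq:kl}
\KL\le e^2\iota(b)/12 .
\end{equation}
An instance whose shifts are all zero is unconfounded for every $\phi$.

\subsection{Lower Bound in Theorem~\ref{thm:all}}\label{app:three}

Fix $A=[v-h,v+h]\subseteq V$ with $J=J(A)>0$, and let $q_0=\bar q(A)$. Use the first row for $k=\uu$ and the second for $k=\cc$. Let $n=\lfloor\min\{T/d,1/(h^2I_k)\}\rfloor$, which is at least $1$. Present each standard basis vector for a block of $n$ rounds, and repeat the last one in any remaining rounds. Draw the coordinates of $\theta_*$ independently and uniformly from $\{v-h,v,v+h\}$. Earlier blocks carry no information about the current coordinate, so it suffices to consider one block.

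Let $P_-,P_0,P_+$ be the three laws of the block, and $r_-,r_0,r_+$ the regrets. Suppose $r_0\le nJ/4$. By \eqref{eq:f2}, $\E_0\sum_t|G(b_t)-q_0|\le\frac34nI_\cc$. With \eqref{eq:f3}, this gives $\E_0\sum_t\iota(b_t)\le4nI_k$ for both types. By \eqref{eq:kl} and the chain rule, $\KL(P_0\|P_\pm)\le1/3$. Pinsker's inequality gives $\mathrm{TV}(P_-,P_+)\le2/\sqrt6<5/6$. By \eqref{eq:f1},
\[
r_-+r_+\ge nJ\bigl(1-\mathrm{TV}(P_-,P_+)\bigr)\ge nJ/6 .
\]
So whether or not $r_0\le nJ/4$, the average of the three regrets is at least $nJ/18$. Summing over the $d$ blocks gives at least $\frac1{36}J\min\{T,d/(h^2I_k)\}$. Take the supremum over $A$.\qed

\subsection{Proofs of Theorems~\ref{thm:front}(b) and~\ref{thm:bin}(b)}\label{app:front}

By regularity, $V$ contains an interval $V_0=[v-h_0,v+h_0]$ on which $q'\asymp1$. Indeed, we may take any interval on which $q$ is nonconstant, $0<q<1$, and the odds vary by a factor of at most $2$. Let $q_0=q(v)$. For every bid $b$ and every $|e|\le h_0$,
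\begin{equation}\label{eq:quad}
(G(b)-q_0)^2\le2\kappa D(b,v),\qquad D(b,v)+D(b,v+e)\gtrsim e^2 .
\end{equation}
The first follows from $D(b,v)\ge s(G(b)-q_0)-\kappa s^2/2$ with $s=(G(b)-q_0)/\kappa$. The second follows from \eqref{eq:f1}.

\paragraph{The endpoints.} Theorem~\ref{thm:all} gives $R_\uu\gtrsim\Psi_\uu\gtrsim d$ and $R_\cc\gtrsim d^{2/3}T^{1/3}$. For binary feedback, repeat Appendix~\ref{app:three} with the third row, $n=\lfloor T/d\rfloor$, and $h=\min\{h_0,\kappa^{-1/2}\}n^{-1/4}$. If $r_0\le nJ/4\le\kappa nh^2/4$, then \eqref{eq:kl} and \eqref{eq:quad} give $\KL(P_0\|P_\pm)\le\kappa^2nh^4/24\le1/3$. Hence $R_\cc\gtrsim dnh^2\asymp\sqrt{dT}$.

\paragraph{The trade-off.} We may assume that $T$ is large, since otherwise the claims follow from $R_\cc\ge R_\uu\gtrsim1$. Fix a policy and let $r=R_\uu(\pi)$. Use the second row with $N=\sqrt{20\kappa rT}$ for full-information feedback. Use the third row with $N=20\kappa r$ for binary feedback. Put
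\[
m=d-1,\qquad L^2=12\log T,\qquad h^2L^2=\min\{\sqrt m/(2N),\ h_0^2\}.
\]
Let $\beta,\sigma_1,\dots,\sigma_T$ be independent and uniform on $\{-1,1\}^m$, and let $x_t=(1,\sigma_t/\sqrt m)/\sqrt2$. Under the null law $P_0$, we take $\theta_*=\sqrt2\,(v,0)$, so all shifts are zero. The alternative is $\theta_*=\sqrt2\,(v,h\beta)$, with shifts $e_t=h\langle\beta,\sigma_t\rangle/\sqrt m$. Both parameters have norm at most $\sqrt d$.

By Hoeffding's inequality, for any vector $a$ independent of $\sigma_t$,
\begin{equation}\label{eq:hoeff}
\PP\bigl(|\langle a,\sigma_t\rangle|>L\|a\|_2\bigr)\le2T^{-6}.
\end{equation}
Let $P_\beta$ be the law under the truncated shifts $\tilde e_t=e_t\ind[|e_t|\le hL]$, and let $\bar P$ be its average over $\beta$. With probability $1-o(1)$ over $\beta$ and the contexts, no shift is truncated, and the instance then satisfies Assumption~\ref{ass:lin}.

Stop the interaction at the first bid that makes $\sum_{\tau\le t}D(b_\tau,v)$ exceed $10r$, before its feedback is revealed. By Markov's inequality, $P_0(\text{stop})\le0.1$. Let $\iota_t=\iota(b_t)$ if the feedback of round $t$ is revealed, and $\iota_t=0$ otherwise. By \eqref{eq:quad} and the Cauchy--Schwarz inequality, $\sum_t\iota_t\le N$ always.

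Let $\mathcal F_t$ be the stopped transcript through round $t$, including the policy's random seed. Let $\bar\beta_t=\bar\E[\beta\mid\mathcal F_t]$. We first show that the bidder learns little about $\beta$. By \eqref{eq:kl}, the mutual information satisfies
\[
I(\beta;\mathcal F_T)\le\E_\beta\KL(P_\beta\|P_0)\le Nh^2L^2/12,
\]
where divergences refer to stopped transcripts. The coordinates of $\beta$ are independent, so Pinsker's inequality gives $\bar\E\|\bar\beta_T\|_2^2\le2\sum_iI(\beta_i;\mathcal F_T)\le2I(\beta;\mathcal F_T)$. By Doob's $L^2$ inequality,
\begin{equation}\label{eq:doob}
\bar\E\max_t\|\bar\beta_t\|_2^2\le\tfrac23Nh^2L^2 .
\end{equation}

We next show that she cannot detect the confounding. The law of a round's feedback is affine in the shift. So under $\bar P$, given $\mathcal F_{t-1}$ and $\sigma_t$, round $t$ has the law of a round with shift $\bar e_t=\bar\E[\tilde e_t\mid\mathcal F_{t-1},\sigma_t]$. By \eqref{eq:hoeff}, the difference between $\bar e_t$ and $h\langle\bar\beta_{t-1},\sigma_t\rangle/\sqrt m$ has second moment $O(T^{-5})$. Also $\sigma_t$ is independent of $\bar\beta_{t-1}$, so $\langle\bar\beta_{t-1},\sigma_t\rangle^2\le L^2\|\bar\beta_{t-1}\|_2^2$ except with probability $2T^{-6}$. The chain rule, \eqref{eq:kl} and \eqref{eq:doob} now give
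\[
\KL(\bar P\|P_0)\le\frac1{12}\bar\E\sum_t\iota_t\bar e_t^2\le\frac{Nh^2L^2}{6m}\,\bar\E\max_t\|\bar\beta_t\|_2^2+o(1)\le\frac{(Nh^2L^2)^2}{9m}+o(1)\le\frac1{36}+o(1).
\]
By Pinsker's inequality, $\bar P(\text{stop})\le1/4$.

Given $\beta$, the $e_t$ are i.i.d.\ with $\E e_t^2=h^2$ and $\E e_t^4\le3h^4$. So $\sum_te_t^2\ge Th^2/2$ with probability $1-o(1)$. With $\bar P$-probability at least $1/2$, this holds, no shift is truncated, and the interaction does not stop. On that event, \eqref{eq:quad} shows that the regret is at least $cTh^2-10r$ for a constant $c>0$. Since $r\le R_\cc(\pi)$, we conclude that
\[
R_\cc(\pi)\gtrsim Th^2\gtrsim\frac T{\log T}\min\Bigl\{\frac{\sqrt d}N,\ 1\Bigr\}.
\]
If the minimum is $\sqrt d/N$, substituting for $N$ gives $rR_\cc^2\gtrsim dT/\log^2T$ under full information and $rR_\cc\gtrsim\sqrt d\,T/\log T$ under binary feedback. If the minimum is $1$, both inequalities follow from $r\gtrsim d$.\qed

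\subsection{The $T^{1/3}$ Term in Corollary~\ref{cor:free}}

We use a two-point perturbation of the kind used for pricing from samples \cite{HMR18}. Let $v_{t,1}=1/2$ and $v_{t,0}=0$ for all $t$. Fix a smooth $\psi$ supported on $[-1,1]$ with $|\psi''|\le1$ and $\psi'(0)>0$. For small $a>0$, define the expected payment at winning probability $u\in(0,1]$, and the corresponding quantile function, by
\[
F_\pm(u)=u^2\pm a^2\psi\bigl((u-\tfrac14)/a\bigr),\qquad G_\pm^{-1}(u)=F_\pm(u)/u .
\]
The densities of $G_\pm$ on $[0,1]$ are $1+O(a)$, and they equal $1$ outside $[\frac14-a,\frac14+a]$. So $\KL(G_+\|G_-)=O(a^3)$ and $\|G_+-G_-\|_\infty=O(a^2)$.

Since $F_\pm''\in[1,3]$ and $q_\pm=(F_\pm')^{-1}$ on $[0,2]$, both markets are regular with $\kappa=3$. Moreover, $q_-(\frac12)-q_+(\frac12)\ge\frac23a\psi'(0)$, and $D_\pm(b,\frac12)\ge\frac12(G_\pm(b)-q_\pm(\frac12))^2$. Hence $D_+(b,\frac12)+D_-(b,\frac12)\gtrsim a^2$ for every bid. Take $a=cT^{-1/3}$ with $c$ small. The two laws of $(M_1,\dots,M_T)$ are then within total variation distance $1/2$, so one of the two regrets is $\Omega(Ta^2)=\Omega(T^{1/3})$.\qed

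\section{Auxiliary Lemmata and Examples}\label{app:aux}

\begin{lemma}\label{lem:vc}
The empirical estimates of Section~\ref{sec:hob} satisfy \eqref{eq:hob} with probability at least $1-1/T$.
\end{lemma}
\begin{proof}
The claim is trivial when $\delta_t=1$. Otherwise $t\ge C\log T$, and by a Chernoff bound there are $n\ge t/8$ earlier \textsf{hob} rounds with probability at least $1-T^{-3}$. Intervals have VC dimension $2$. So the relative deviation inequalities \cite[Theorem 5.1]{BBL05} give, with probability at least $1-T^{-3}$ and for all intervals $B$,
\[
|\hG_t(B)-G(B)|\lesssim\sqrt{\max\{\hG_t(B),G(B)\}\log T/n}.
\]
Divide by $\sqrt{\hG_t(B)}+\sqrt{G(B)}$ and take a union bound over $t$.
\end{proof}

\begin{lemma}\label{lem:thin}
Let $f_t\in[0,1]$ be determined before the label of round $t$ is drawn. With probability at least $1-1/T$, for every label $j$ and every $t$,
\[
\sum_{\tau\le t}f_\tau\le\frac2{\varrho_j}\Bigl(\sum_{\tau\le t}f_\tau\chi_{\tau,j}+C\log T\Bigr),
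\]
where $\varrho_j$ is the probability of label $j$ and $\chi_{\tau,j}$ indicates that round $\tau$ has this label.
\end{lemma}
\begin{proof}
Since $e^{-f}\le1-f/2$ on $[0,1]$, the process $\exp\sum_{\tau\le t}f_\tau(\varrho_j/2-\chi_{\tau,j})$ is a supermartingale. Apply Ville's inequality and a union bound over the $K+2$ labels.
\end{proof}

\paragraph{Regular markets.} The bound $\bar J(h)\le\kappa h^2$ gives $\Psi_\cc\lesssim d^{2/3}T^{1/3}$ and $\Xi\lesssim T^{1/3}$. Under overlap $I_\uu\gtrsim1$, so it also gives $\Psi_\uu\lesssim d$. Let $V_0$ be the interval from Appendix~\ref{app:front}. Taking $A=V_0$ gives $\Psi_\uu\gtrsim d$. A subinterval of $V_0$ with $h=h_0(d/T)^{1/3}$ gives $\Psi_\cc\gtrsim d^{2/3}T^{1/3}$.

\paragraph{Beta HOBs.} The density $G'$ is log-concave, so $G/G'$ is nondecreasing. An interior optimal bid solves $v=b+G(b)/G'(b)$. The derivative of the right side is at least $1$, tends to $1+1/\nu$ as $b\to0$, and is bounded on the range where $v\le2$. Hence $q=0$ for $v\le0$, while $q\asymp v^\nu$ and $q'\asymp v^{\nu-1}$ wherever $0<v\le2$ and $q<1$. Also $q(1)<1$. Regularity follows.

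Consider an interval with right endpoint $s\in(0,1]$; for $s\le0$ we have $J=0$. Then $J\le U(s)\lesssim s^{\nu+1}$. If $h>s/4$, then $J/(h^2I_\uu)\le16/s$ by \eqref{eq:f3}. If $h\le s/4$, then $J\asymp h^2s^{\nu-1}$ and $I_\uu\asymp s^\nu$, so again $J/(h^2I_\uu)\lesssim1/s$. The interval $[-s,s]$ attains both bounds up to constants. Therefore
\[
\Psi_\uu\asymp\sup_{0<s\le1}\min\{Ts^{\nu+1},d/s\}=d\,(T/d)^{1/(\nu+2)} .
\]

\paragraph{Jumps.} Intervals centered at a jump of $q$ have $J\asymp h$. Taking $h\asymp\sqrt{d/T}$ gives $\Psi_\uu\gtrsim\sqrt{dT}$, which matches the general bound $\Psi_\uu\le4\Psi_\cc\le4\sqrt{dT}$.

\end{document}
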